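# Noise at the extremes

Claude

*Autonomous unpublished manuscript*

## Variable importance for slowly boosted stumps in mixed data

**Abstract.** We find the asymptotic gain importance of least-squares boosting with stumps when the number of predictors is fixed, the learning rate $\nu$ tends to zero, and the number of rounds $M$ satisfies $\nu M=n^{\alpha+o(1)}$ with $0<\alpha<2$. Under moment and regularity conditions that allow dependent predictors, and with no signal in the mean, a predictor with $K$ equally frequent values receives a share proportional to $(\sigma_0^4+\sigma_1^4)\log_+(K/\sqrt{\nu M})$. Here $\sigma_0,\sigma_1$ are the noise standard deviations at its two extremes. Jittering categorical predictors therefore removes the bias under constant noise variance, but can reverse it otherwise. We extend the result to additive signals with independent predictors and give two corrections for unequal variances.

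## 1. Introduction

Gradient boosting (Friedman, 2001) scores a predictor by adding up the gains of the splits that use it. Like impurity importance in random forests, this score favors predictors with many distinct values (Strobl et al., 2007; Adler and Painsky, 2022). Li and Melikechi (2026) propose *jittering* as a remedy: perturb each categorical predictor slightly, so that all predictors offer equally many splits. Their best variable selection results use jittered boosting.

Their limit theorems, however, concern CART without jitter, and their argument for the remedy is an identity for exchangeable predictors. This leaves three questions. How large is the bias of boosting? Does jittering remove it when the predictors are not exchangeable? Is the number of splits its only cause?

We answer these questions for least-squares boosting with stumps and a vanishing learning rate $\nu$. The number of rounds $M$ may be such that $\nu M$ is any power of $n$ strictly between $0$ and $2$. Suppose the mean response depends on no predictor, at least one predictor is continuous, and the conditions of Section 2.1 hold. We show that the limiting share of predictor $j$ is proportional to
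$$
(\sigma_{j0}^4+\sigma_{j1}^4)\,\log_+\frac{K_j}{\sqrt{\nu M}}. \tag{1}
$$
Here $K_j$ is its number of distinct values, and $\sigma_{j0}^2,\sigma_{j1}^2$ are the noise variances at its smallest and largest values. We also find the total importance, with its constant. For a fixed learning rate the results hold with relative error $O(\sqrt\nu)$.

The second factor in (1) is the cardinality bias. It starts at about $\sqrt{\nu M}$ levels and then grows logarithmically. Jittering equalizes this factor, even among dependent predictors. The first factor is a separate bias that jittering does not address. Because of it, jittering can raise the share of a binary predictor with no effect on the mean from $0$ to over $95\%$.

The proof does not follow the greedy path. It traps the path between two test vectors. One is a near-optimal residual, and the other shows how much work any sequence of stumps must do. Both are built from taut strings, one predictor at a time, and then adjusted to satisfy the constraints of all predictors together.

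**Related work.** For forests, Li et al. (2019) bound the importance of noise variables, and Scornet (2023) identifies the importances of truncated trees in additive models. A recent preprint (arXiv:2612.38959) studies a forest bias caused by correlation. For boosting, Hofner et al. (2011), Adler and Painsky (2022) and Zhang et al. (2023) document selection bias and propose corrections. We know of no earlier limit theorem for the importance that boosting accumulates from noise. The preference of a single split for extreme thresholds is classical (Breiman et al., 1984; see also Cattaneo et al., 2022).

Several tools are borrowed. Infinitesimal boosting follows the lasso path under a positive cone condition (Efron et al., 2004), and does so for stumps in one predictor (Hastie et al., 2007). Our upper bound starts from the subgradient inequality, in the spirit of Freund et al. (2017), and our lower bound uses the dual of the Dantzig selector (Candès and Tao, 2007). Taut strings were used in regression by Mammen and van de Geer (1997) and Davies and Kovac (2001). Their Brownian energy was studied by Lifshits and Setterqvist (2015).

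**Organization.** Section 2 states the limit theorems. Section 3 applies them to jittering and gives two corrections. Section 4 discusses limitations. Proofs are in the supplementary material.

## 2. Theory

### 2.1. Setup and notation

We observe $n$ i.i.d. copies of $d$ predictors and a real response $Y$, with $d$ fixed. The distribution may depend on $n$, but the constants below do not. Each predictor $j$ has one of three types.

- *Continuous*: it has a density. Set $K_j=n$ and $\kappa_j=1$.
- *Ordinal*: it has $K_j=n^{\kappa_j+o(1)}$ equally likely integer levels, where $0<\kappa_j<1$.
- *Categorical*: it has a fixed number $K_j\ge2$ of integer-coded levels with fixed positive probabilities. Set $\kappa_j=0$.

All threshold splits are admissible. For a categorical predictor, other partitions of the levels into two sets may be admitted too.

Jittering adds independent $\mathrm{Unif}(-\delta,\delta)$ noise, with $\delta<1/2$, to each predictor that is not continuous. Let $U_j$ be the jittered version of predictor $j$, transformed by its distribution function to be uniform on $(0,1)$. We use $U=(U_1,\dots,U_d)$ to state assumptions whether or not the algorithm sees the jitter. Put $\varepsilon=Y-\mathbb E[Y\mid U]$ and assume the following throughout.

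**(A1)** Each pair $(U_j,U_k)$, $j\ne k$, has a density bounded by a constant.

**(A2)** For some $\psi\in(0,1]$, $\operatorname{Var}\sum_j\varphi_j(U_j)\ge\psi\sum_j\operatorname{Var}\varphi_j(U_j)$ for all $\varphi_j\in L^2(0,1)$.

**(A3)** For every $p$, $\mathbb E[|\varepsilon|^p\mid U]$ is bounded by a constant. The function $\sigma_j^2(u)=\mathbb E[\varepsilon^2\mid U_j=u]$ tends to $\sigma_{j0}^2>0$ along every sequence $u=u_n\to0$, and to $\sigma_{j1}^2>0$ along every sequence $u_n\to1$.

Conditions (A1) and (A2) hold when $U$ has a density bounded above and away from zero. They also hold in both covariate designs simulated by Li and Melikechi (2026).

Let $\omega(m)=m(n-m)/n$. A split with one side $A\subset[n]$ defines the unit vector
$$
g_A=\omega(|A|)^{-1/2}\bigl(\mathbf 1_A-\tfrac{|A|}n\mathbf 1\bigr)\in\mathbb R^n .
$$
Let $\mathcal D_j$ consist of $\pm g_A$ for the admissible splits of predictor $j$. Boosting with learning rate $\nu\in(0,1]$ starts from $r_0=y-\bar y\mathbf 1$. In round $t$ it picks $j_t$ and $g_t\in\mathcal D_{j_t}$ to maximize $\lambda_t=\langle r_t,g_t\rangle$, breaking ties arbitrarily, and sets
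$$
r_{t+1}=r_t-\nu\lambda_tg_t .
$$
The chosen stump has impurity decrease $\lambda_t^2/n$, and the training error falls by $\nu(2-\nu)\lambda_t^2/n$. The *importance* and *split count* of predictor $j$ after $M$ rounds are
$$
\Phi_n(j)=\frac{\nu(2-\nu)}n\sum_{t<M,\ j_t=j}\lambda_t^2,\qquad M_j=|\{t<M:j_t=j\}|.
$$
Up to a common factor, $\Phi_n$ is the usual total gain.

Both $\nu$ and $M$ may depend on $n$. We assume $\nu M=n^{\alpha+o(1)}$ with $0<\alpha<2$, and define
$$
w_j=(\sigma_{j0}^4+\sigma_{j1}^4)\Bigl(\kappa_j-\frac\alpha2\Bigr)_+,\qquad w=\sum_jw_j,\qquad p_j=\frac{w_j}w .
$$
We assume $w>0$, which is automatic if some predictor is continuous. Finally, let
$$
N_n=\frac1n\sqrt{12\,e_*\,w\,\nu M\log n},
$$
where $e_*\in(0,\infty)$ is the taut string constant of Lemma S2(b). Lifshits and Podchishchailov (2024) show that $e_*=\pi^2/24$. Our proofs do not use this value.

### 2.2. The null model

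The *null model* is the case in which $\mathbb E[Y\mid U]$ is constant. The predictors may depend on each other, and the noise distribution may depend on them.

**Theorem 2.1 (Allocation of noise).** *Under the null model and the assumptions of Section 2.1,*
$$
\sum_{j=1}^d\Bigl|\frac{\Phi_n(j)}{N_n}-p_j\Bigr|+\sum_{j=1}^d\Bigl|\frac{M_j}M-p_j\Bigr|\le C\sqrt\nu+o_p(1),
$$
*where $C$ is an absolute constant. In particular, if $\nu\to0$, however slowly, the normalized importance of predictor $j$ converges in probability to $p_j$.*

Since $N_n=n^{\alpha/2-1+o(1)}$, the upper limit $\alpha=2$ is where the predicted total reaches constant order.

The weights can be explained as follows. When no split has $\lambda_t$ above $\ell$, the residuals of the $m$ lowest observations along any predictor sum to at most $\ell\sqrt{\omega(m)}$ in absolute value. Keeping a random walk with step variance $\sigma^2$ inside a band of half-width $\rho$ requires a correction with squared size $e_*\sigma^4/\rho^2$ per step. Summing $\sigma^4/\{\ell^2\omega(m)\}$ over $m$ gives a logarithm, dominated by the two ends of the ordering. The sum is cut off where the band becomes narrower than the fluctuation of a single level.

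### 2.3. A non-null model

Now suppose that the predictors are independent and
$$
Y=\theta_n\sum_{j=1}^df_{j,n}(U_j)+\varepsilon,\qquad\mathbb E[\varepsilon\mid U]=0. \tag{2}
$$
Here $f_{j,n}(U_j)$ is a mean-zero function of predictor $j$, $f_{j,n}\to f_j$ in $L^2(0,1)$, and $\theta_n\ge0$ is arbitrary. Write $V_j=\int_0^1f_j^2$.

**Theorem 2.2 (Signal plus noise).** *Under model (2), with independent predictors and the assumptions of Section 2.1,*
$$
\sum_{j=1}^d\bigl|\Phi_n(j)-\theta_n^2V_j-p_jN_n\bigr|\le C\sqrt\nu\,N_n+o_p(\theta_n^2+N_n).
$$
*If $\theta_n^2=O(N_n)$, then also $\sum_j|M_j/M-p_j|\le C\sqrt\nu+o_p(1)$.*

Signals with $\theta_n^2\gg N_n$ are thus ranked by their variances. At $\theta_n^2\asymp N_n$ the bias can change the ranking. Such signals are easy to detect by other means, since $n\theta_n^2$ grows like a power of $n$.

## 3. Adding noise

Throughout this section the assumptions of Section 2.1 hold and $\nu\to0$.

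**Jittering.** If the predictors are jittered once before fitting, every $\kappa_j$ becomes $1$.

**Corollary 3.1 (When jittering works).** *Under the null model, after jittering,*
$$
\frac{\Phi_n(j)}{\sum_k\Phi_n(k)}\overset p\longrightarrow\frac{\sigma_{j0}^4+\sigma_{j1}^4}{\sum_k(\sigma_{k0}^4+\sigma_{k1}^4)} .
$$
*All limits equal $1/d$ if and only if $\sigma_{j0}^4+\sigma_{j1}^4$ does not depend on $j$. This is the case when $Y$ is independent of the predictors.*

No exchangeability is needed. For a categorical predictor, $\sigma_{j0}^2$ and $\sigma_{j1}^2$ are the noise variances in its first and last levels, so its score can depend on how the levels are coded.

For an example of failure, take a continuous $X$ and an independent binary $Z$ with $\mathbb P(Z=1)=0.05$. Given both, let $Y$ be centered normal with standard deviation $1$ if $Z=0$ and $3$ if $Z=1$. Without jitter the share of $Z$ tends to $0$. With jitter it tends to $82/(82+2\cdot1.4^2)>0.95$. By Theorem 2.2, the jittered $Z$ still outranks $X$ if we add a signal in $X$ of variance $0.9N_n$.

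**Gain per split.** The first correction divides total gain by the split count, a score that XGBoost (Chen and Guestrin, 2016) also reports.

**Corollary 3.2 (Equal gain per split).** *After jittering, let $\bar\Phi_n(j)=M\Phi_n(j)/(M_jN_n)$. Under the null model, $\bar\Phi_n(j)\overset p\to1$ for every $j$. Under the conditions of Theorem 2.2 with $\theta_n^2/N_n\to c<\infty$,*
$$
\bar\Phi_n(j)\overset p\longrightarrow1+cV_j/p_j .
$$

For $c>0$, this places every predictor with $V_j>0$ above every predictor with $V_j=0$.

**Tail noise.** The second correction is a preprocessing step. Fix $\pi_0\in(0,1)$, jitter, and replace each column by its ranks. Then replace each entry, independently with probability $\pi_0$, by a uniform draw from $(-1,0)\cup(n+1,n+2)$. The extremes of every column are now random samples of the observations.

**Corollary 3.3 (Equal total gain).** *Suppose $\operatorname{Var}\varepsilon\to\sigma^2>0$, and compute $N_n$ with $w=d\sigma^4(2-\alpha)$. After adding tail noise, $\Phi_n(j)/N_n\overset p\to1/d$ under the null model. Under the conditions of Theorem 2.2, with $\theta_n\to0$ and uniformly bounded $f_{j,n}$,*
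$$
\Phi_n(j)=(1-\pi_0)\theta_n^2V_j+N_n/d+o_p(\theta_n^2+N_n).
$$

## 4. Discussion

For slowly boosted stumps, the bias of total gain has two factors. One comes from the number of distinct values, and jittering removes it. The other comes from the noise variance at each predictor's extremes and needs a further correction.

The results have limits. They concern squared loss and exact greedy stumps, without subsampling, and do not cover deeper trees or $\alpha\ge2$. The shares are exact only as $\nu\to0$, and we have not optimized $C$. The leading term beats the neglected ones by at most a logarithmic factor, so convergence may be slow; we report no simulations. Finally, when $\theta_n^2\gg N_n$, Theorem 2.2 does not resolve differences among the inactive predictors.

## References

Adler, A. I. and Painsky, A. (2022). Feature importance in gradient boosting trees with cross-validation feature selection. *Entropy* 24.

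Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984). *Classification and Regression Trees*. Wadsworth.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35.

Cattaneo, M. D., Klusowski, J. M. and Tian, P. M. (2022). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.

Chen, T. and Guestrin, C. (2016). XGBoost: a scalable tree boosting system. *KDD*.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* 29.

Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). Least angle regression. *Ann. Statist.* 32.

Freund, R. M., Grigas, P. and Mazumder, R. (2017). A new perspective on boosting in linear regression via subgradient optimization and relatives. *Ann. Statist.* 45.

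Friedman, J. (2001). Greedy function approximation: a gradient boosting machine. *Ann. Statist.* 29.

Friedman, J., Hastie, T., Höfling, H. and Tibshirani, R. (2007). Pathwise coordinate optimization. *Ann. Appl. Stat.* 1.

Hastie, T., Taylor, J., Tibshirani, R. and Walther, G. (2007). Forward stagewise regression and the monotone lasso. *Electron. J. Stat.* 1.

Hofner, B., Hothorn, T., Kneib, T. and Schmid, M. (2011). A framework for unbiased model selection based on boosting. *J. Comput. Graph. Statist.* 20.

Jones, L. K. (1987). On a conjecture of Huber concerning the convergence of projection pursuit regression. *Ann. Statist.* 15.

Li, J. and Melikechi, O. (2026). Just add noise: debiasing tree-based variable importance in mixed data. arXiv:2609.14083.

Li, X., Wang, Y., Basu, S., Kumbier, K. and Yu, B. (2019). A debiased MDI feature importance measure for random forests. *NeurIPS*.

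Lifshits, M. and Podchishchailov, A. (2024). Asymptotic distribution of the derivative of the taut string accompanying Wiener process. Preprint.

Lifshits, M. and Setterqvist, E. (2015). Energy of taut strings accompanying Wiener process. *Stochastic Process. Appl.* 125.

Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Ann. Statist.* 25.

Scornet, E. (2023). Trees, forests, and impurity-based variable importance in regression. *Ann. Inst. Henri Poincaré Probab. Stat.* 59.

Strobl, C., Boulesteix, A.-L., Zeileis, A. and Hothorn, T. (2007). Bias in random forest variable importance measures. *BMC Bioinformatics* 8.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

*When independent noise outranks correlated signal: max-selection bias in random forests* (2026). arXiv:2612.38959.

Zhang, Z., Zhang, T. and Li, J. (2023). Unbiased gradient boosting decision tree with unbiased feature importance. *IJCAI*.

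---

# Supplementary material

## S1. Proofs for the null model

### S1.1. Additional setup and notation

Write $\|\cdot\|$ for the Euclidean norm, $|x|_j=\max_{g\in\mathcal D_j}\langle x,g\rangle$ and $|x|_*=\max_j|x|_j$. If $x$ sums to zero, then $\langle x,g_A\rangle=\omega(|A|)^{-1/2}\sum_{i\in A}x_i$. We also write $\varepsilon$ for the vector of noise values, and $\mathbf 1_Ax$ for $x$ set to zero outside $A$. Put
$$
L=\log n,\qquad\ell^4=\frac{3e_*wL}{4\nu M},\qquad G=\frac{e_*wL}{\ell^2}.
$$
Then $\ell^2=n^{-\alpha/2+o(1)}$, $3G=nN_n$ and $\nu M\ell^2/G=3/4$.

Expanding $\|r_{t+1}-z\|^2$ and summing over $t$ gives, for every $z\in\mathbb R^n$ and every $T$,
$$
(2-\nu)\sum_{t<T}\nu\lambda_t^2+\|r_T-z\|^2\le\|r_0-z\|^2+2\sum_{t<T}\nu\lambda_t|z|_{j_t}. \tag{S1}
$$

### S1.2. Reduction to two test vectors

**Lemma S1.** *Consider a deterministic sequence of boosting runs with mean-zero initial residuals $r_0$, with $\nu\to\nu_\infty$ and $\nu M\ell^2/G\to3/4$. Assume:*

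**(U)** *For all positive rationals $\beta_1,\dots,\beta_d$ there is $z$ with $|z|_j\le(\beta_j+o(1))\ell$ for all $j$ and*
$$
\|r_0-z\|^2\le\Bigl(\sum_jp_j\beta_j^{-2}+o(1)\Bigr)G .
$$

**(L)** *For every positive rational $\beta$ there is $v$ with $|v|_*\le(1+o(1))\ell$ such that, uniformly over mean-zero $r$ with $|r|_*\le\beta\ell$,*
$$
\langle r_0-r,v\rangle\ge(\beta^{-3}-o(1))G-o(1)\sqrt G\,\|r_0-r\|.
$$

*Then the left side of the inequality in Theorem 2.1 has limit superior at most $C\sqrt{\nu_\infty}$.*

*Proof.* Let $x_t=\lambda_t/\ell$ and $\underline x_t=\min_{t'\le t}x_{t'}$. For $s>0$ let $T(s)=\min\{t:x_t\le s\}$, which is finite because $\sum_t\nu\lambda_t^2\le\|r_0\|^2$. Define
$$
\bigl(q_j(s),a_j(s),u_j(s)\bigr)=\frac{\nu\ell^2}G\sum_{t<T(s),\ j_t=j}(1,x_t,x_t^2),
$$
and drop the subscript for sums over $j$. By (S1) and (U),
$$
(2-\nu)u(s)+\frac{\|r_{T(s)}-z\|^2}G\le\sum_j\bigl\{p_j\beta_j^{-2}+2(\beta_j+o(1))a_j(s)\bigr\}+o(1).
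$$
Since $u(s)\ge sa(s)\ge s^2q(s)$, taking $\beta_j\le s/4$ shows that all three are bounded and that $\|r_0-r_{T(s)}\|^2=O(G)$. The functions are monotone in $s$. By Helly's theorem we may assume that they converge pointwise, and we use the same letters for the limits.

Minimizing over the $\beta_j$ gives
$$
(2-\nu_\infty)u(s)\le3\sum_jp_j^{1/3}a_j(s)^{2/3}. \tag{S2}
$$
Also $\langle r_0-r_{T(s)},v\rangle\le|v|_*\sum_{t<T(s)}\nu\lambda_t$. Applying (L) with $\beta\downarrow s$ gives
$$
a(s)\ge s^{-3}. \tag{S3}
$$

Next define
$$
\hat u_j(s)=sa_j(s)+\int_s^\infty a_j(x)\,dx,\qquad\hat q_j(s)=\frac{a_j(s)}s-\int_s^\infty\frac{a_j(x)}{x^2}\,dx .
$$
Because $t<T(x)$ exactly when $\underline x_t>x$, before the limit these are the weighted sums of $x_t\underline x_t$ and of $x_t/\underline x_t$. As $x_t\ge\underline x_t>s$,
$$
0\le s^2(\hat q_j-q_j)\le u_j-\hat u_j . \tag{S4}
$$
This survives the limit, by Fatou's lemma for $\hat u_j$ and dominated convergence for $\hat q_j$.

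Put $b_j=s^3a_j(s)$ and $b=\sum_jb_j$. By (S2) and Hölder's inequality, $b\le s^2u\le3b^{2/3}$, so $b\le s^2u\le27$. By (S3), $2s^2\hat u\ge2b+1$. Combining this with (S2),
$$
\sum_j\bigl(2b_j+p_j-3p_j^{1/3}b_j^{2/3}\bigr)+2s^2(u-\hat u)\le27\nu_\infty .
$$
The $j$th summand equals $(b_j^{1/3}-p_j^{1/3})^2(2b_j^{1/3}+p_j^{1/3})$, which is at least $\frac49(b_j-p_j)^2/(b_j+p_j)$. By Cauchy–Schwarz, $\sum_j|a_j(s)-p_js^{-3}|\le C\sqrt{\nu_\infty}\,s^{-3}$ for every $s$. Integrating, and using (S4) and the bound on $u-\hat u$,
$$
\sum_j\bigl|s^2u_j(s)-\tfrac32p_j\bigr|+\sum_j\bigl|s^4q_j(s)-\tfrac34p_j\bigr|\le C\sqrt{\nu_\infty}.
$$

If $\nu_\infty$ is below a small absolute constant, take $s_\pm=1\pm(C'\sqrt{\nu_\infty}+\eta)$ with $C'$ large and $\eta>0$ small. Then $q(s_+)<3/4<q(s_-)$, so eventually $T(s_+)\le M\le T(s_-)$. Gains and counts increase with time, and the gain of $j$ at time $T(s)$ is $(2-\nu)Gu_j(s)$. The claim follows on letting $\eta\to0$.

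For larger $\nu_\infty$ it suffices to bound $Q=\sum_{t<M}\nu\lambda_t^2/G$ by an absolute constant. With all $\beta_j=1$, (S1) and Cauchy–Schwarz give $Q\le(1+o(1))(1+\sqrt{3Q})$, which does so. ∎

### S1.3. Taut strings

Let $W\in C[0,1]$ with $W(0)=0$, and let $\rho>0$. Call an absolutely continuous $H$ *feasible* if $|H-W|\le\rho$ and $H=W$ at $0$ and $1$. The *taut string* $H_\rho$ is the unique feasible function minimizing $\int H'^2$. Write $h_\rho=H_\rho'$ and $\mathcal E_\rho=\int h_\rho^2$. Let $\Theta$ be the Hölder constant of $W$ with exponent $1/3$.

Part (b) below is due to Lifshits and Setterqvist (2015). Part (c) rests on the monotonicity of the fused lasso path (Friedman et al., 2007). We include proofs.

**Lemma S2.**

*(a) The map $W\mapsto h_\rho$ is odd and continuous from $C[0,1]$ to $L^2$, and $\mathcal E_\rho\le\Theta^2(1+\Theta^3/\rho^3)^{4/3}$.*

*(b) Let $e(\rho)=\mathbb E\,\mathcal E_\rho$ for standard Brownian motion. Then $\rho^2e(\rho)$ has a limit $e_*\in(0,\infty)$ as $\rho\to0$.*

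*(c) If $W$ is piecewise linear on a finite grid, so is $H_\rho$. In that case, for $\rho'>\rho$ we have $|H_\rho-H_{\rho'}|\le\rho'-\rho$. Moreover, for every $R$ that is piecewise linear on the grid and satisfies $|R|\le\rho$,*
$$
\int(h_\rho-h_{\rho'})\,d(W-R)\ge\tfrac12(\mathcal E_\rho-\mathcal E_{\rho'})-4(\rho\Theta+\Theta^3/\rho).
$$

*Proof.* (a) Oddness is clear. Interpolating $W$ on $\lceil\Theta^3/\rho^3\rceil$ equal intervals gives a feasible function, and hence the energy bound.

Suppose $W_n\to W$ uniformly. For fixed $\eta\in(0,1)$, the function $(1-\eta)H_\rho+\eta H_{\rho/2}+t\{W_n(1)-W(1)\}$ is eventually feasible for $W_n$. Hence $\limsup\mathcal E_\rho[W_n]\le\mathcal E_\rho[W]$. Every weak limit point of $h_\rho[W_n]$ is the derivative of a function feasible for $W$, so it equals $h_\rho[W]$. The norms converge, so the convergence is strong.

(b) By scaling, $e(T^{-1/2})$ is the expected energy on $[0,T]$ with half-width $1$. It is locally bounded by (a), and subadditive in $T$ because strings can be concatenated. So $e(T^{-1/2})/T$ has a finite limit. The limit is positive, since each unit interval contributes at least $(|\Delta W|-2)_+^2$.

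(c) Interpolating on the grid preserves feasibility and does not increase energy, so $H_\rho$ is piecewise linear. By the Karush–Kuhn–Tucker conditions, a feasible polygon is optimal exactly when $H=W+\rho s$ at each interior kink, where $s=\pm1$ is the sign of the change in slope.

Let $V$ interpolate the values $s$ at the kinks and $0$ at both endpoints. Then $|V|\le1$, so at each kink the slope of $V$ changes with sign $-s$ or not at all. Thus $H_\rho+\tau V$ satisfies the optimality conditions for $\rho+\tau$ until a kink disappears. At that point we restart with fewer kinks. After finitely many stages we reach $\rho'$. Therefore $|H_\rho-H_{\rho'}|\le\rho'-\rho$, and $\Delta=h_\rho-h_{\rho'}$ jumps only at kinks of $H_\rho$, with sign $s$.

At such a kink, $W-R-H_\rho=-R-\rho s$ has sign $-s$ or vanishes. Summation by parts gives
$$
\int\Delta\,d(W-R-H_\rho)\ge-\rho\{|\Delta(0+)|+|\Delta(1-)|\}.
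$$
Also $\int\Delta\,dH_\rho\ge\frac12(\mathcal E_\rho-\mathcal E_{\rho'})$.

It remains to bound the end slopes. With $\mu=\Theta+\Theta^3/\rho^2$, we have $\mu t\ge W(t)-\rho$ for all $t$ and $\mu\ge W(1)$. So $\min\{H_\rho(t),\mu t\}$ is feasible and has no more energy than $H_\rho$, which forces $h_\rho(0+)\le\mu$. Changing signs and reversing time, all four end slopes of $H_\rho$ and $H_{\rho'}$ are at most $\mu$ in absolute value. ∎

### S1.4. Blocks

Apply Bernstein's inequality and a union bound to intervals with endpoints in $n^{-1}\mathbb Z$. With probability tending to one, for all $j\ne k$ and all intervals $I,I'$,
$$
\Bigl|\sum_{U_{ij}\in I}1-n|I|\Bigr|+\Bigl|\sum_{U_{ij}\in I}\mathbb E[\varepsilon_i^2\mid U_i]-n\int_I\sigma_j^2\Bigr|\le C\bigl(\sqrt{n|I|L}+L\bigr), \tag{S5}
$$
$$
|\{i:U_{ij}\in I,\ U_{ik}\in I'\}|\le C(n|I||I'|+L). \tag{S6}
$$
We condition on a design $(U_i)_{i\le n}$ with these properties and property (S9) below. The $\varepsilon_i$ are then independent and centered.

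Fix $\Lambda\ge1$ and $0<\gamma<(2-\alpha)/12$, and put $u_0=n^{3\gamma-1}\ell^{-2}$, which tends to zero. Define the following sets of observations.

- $F_j$: those with $U_{ij}\notin[u_0,1-u_0]$.
- $O_j$: those in no $F_k$ with $k\ne j$.
- $O$: those in no $F_k$ at all.
- $D$: those in at least two of the $F_k$.

By (S6), $|D|\le C(nu_0^2+L)=o(G)$.

Sort the observations by $U_j$, and call a maximal set sharing one value of predictor $j$ a *group*. Cut the ordering into *$j$-blocks* as follows. If $m$ observations have been used, the next block is the shortest nonempty run of groups containing at least $\Lambda\ell^2\omega(m)$ observations.

For a categorical predictor, every block is a single group when $n$ is large. For the other types, all groups have size $(1+o(1))n/K_j$. So a block with several groups has at most $3\Lambda\ell^2\omega(m)$ observations, and $\omega$ varies over it by a factor $1+o(1)$.

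Call the block *regular* if
$$
n^{1+4\gamma}/(K_j\ell^2)\le\omega(m)\le n/L .
$$
A regular block has size $(1+o(1))\Lambda\ell^2\omega(m)\ge n^{4\gamma}$, and each of its groups is an $o(1)$ fraction of it. It is disjoint from $F_j$ and lies in $E_j=\{i:U_{ij}\notin[3/L,1-3/L]\}$. By (S6), only an $o(1)$ fraction of it lies in $E_k\supset F_k$, for $k\ne j$.

Each block advances $\log\{m/(n-m)\}$ by at least $(1-o(1))\Lambda\ell^2$, with asymptotic equality for regular blocks. Also, only $O(\ell^{-2})$ groups start at ranks with $\omega(m)<n/(K_j\ell^2)$. Hence the numbers of regular $j$-blocks at each end, and of irregular $j$-blocks in total, are respectively
$$
\Bigl\{\Bigl(\kappa_j-\frac\alpha2-4\gamma\Bigr)_++o(1)\Bigr\}\frac L{\Lambda\ell^2}\qquad\text{and at most}\qquad(8\gamma+o(1))\frac L{\ell^2}. \tag{S7}
$$

Let $B'$ be a $j$-block $B$, or its intersection with $O_j$, and suppose $b=|B'|>0$. Its *walk* $W$ takes at time $m/b$ the value $b^{-1/2}$ times the sum of the first $m$ noise values in $B'$. We keep only those $m$ at group boundaries and interpolate linearly. We identify a step function $h$ on this grid with the vector supported on $B'$ whose entries are $h/\sqrt b$. This preserves norms, and the partial sums of the vector are $\sqrt b\int_0^th$.

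**Lemma S3.** *Every moment of $\Theta$ is bounded uniformly over these walks. For fixed $\rho$, so is every moment of $\|h_\rho\|$. The bounds do not depend on $\gamma$.*

*Uniformly over regular blocks, with $\sigma=\sigma_{j0}$ or $\sigma_{j1}$ according to the end, and over fixed sets $J$ containing an $o(1)$ fraction of the block,*
$$
\mathbb E\|h_\rho\|^2\to\sigma^2e(\rho/\sigma),\qquad\|\mathbb Eh_\rho\|\to0,\qquad\mathbb E\|\mathbf 1_Jh_\rho\|^2\to0. \tag{S8}
$$

*Proof.* By the Marcinkiewicz–Zygmund inequality, the walk interpolated at every observation satisfies $\mathbb E|W(t)-W(s)|^p\le C_p|t-s|^{p/2}$ for $p\ge2$. Kolmogorov's criterion bounds the moments of its Hölder constant. Interpolating on a coarser grid at most triples that constant. Lemma S2(a) then bounds the moments of $\|h_\rho\|$.

Along any sequence of regular blocks at one end, (S5), (A3) and the functional central limit theorem show that $W$ converges in law to $\sigma$ times Brownian motion. By Lemma S2(a), Skorokhod's representation and the moment bounds, we may assume that $h_\rho$ converges in mean square in $L^2(0,1)$. The limit has mean zero by oddness. All three claims follow. ∎

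### S1.5. Removing interference between predictors

A correction made for one predictor disturbs the partial sums along the others. This section shows how to cancel the disturbance at small cost.

Partition $[u_0,1-u_0]$ into deterministic intervals whose lengths are within a constant factor of $n^{-\gamma}\ell^2u(1-u)$ at their points $u$. There are $O(n^\gamma L/\ell^2)$ of them. A *$j$-cell* is the set of observations with $U_{ij}$ in one interval. By (S5), a cell containing rank $m$ has size of order $n^{-\gamma}\ell^2\omega(m)$, which is at least of order $n^{2\gamma}$. Let $P_j$ be the orthogonal projection onto the span of the indicators of the $j$-cells.

Consider functions $\varphi=\varphi_0+\sum_j\varphi_j(U_j)$, where $\varphi_0$ is a constant and each $\varphi_j$ has mean zero, is constant on the intervals, and vanishes outside $[u_0,1-u_0]$. Put $Q(\varphi)=\varphi_0^2+\sum_j\int\varphi_j^2$. We claim that, with probability tending to one over the design,
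$$
\sum_{i\in O}\varphi(U_i)^2\ge\frac\psi4\,nQ(\varphi)\quad\text{for all such }\varphi. \tag{S9}
$$

By (A2), $\mathbb E\varphi^2\ge\psi Q$. By (A1), and since $\varphi_j$ vanishes outside $[u_0,1-u_0]$, the region excluded from $O$ contributes at most $Cu_0Q$ to this expectation. Also $\sup\varphi^2\le Cn^{1-2\gamma}Q$.

Now use the matrix Chernoff inequality (Tropp, 2012). If independent positive semidefinite matrices of dimension $N$ have norms at most $R$, and their expected sum has smallest eigenvalue $\mu$, then their sum has an eigenvalue below $\mu/2$ with probability at most $Ne^{-\mu/(8R)}$. In a $Q$-orthonormal basis we have $N=O(n)$, $\mu\ge\psi n/2$ and $R=O(n^{1-2\gamma})$. This proves (S9).

**Lemma S4.** *Let $\xi_1,\dots,\xi_d$ be random vectors with a common coordinate sum, and let $\xi_j$ vanish on $F_j$. Suppose that for all $p\ge2$ and all fixed $x\in\mathbb R^n$,*
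$$
\mathbb E|\langle\xi_j,x\rangle|^p\le C_p\|x\|^p. \tag{S10}
$$
*Then there is a vector $c$ with $|\xi_j-c|_j=o_p(\ell)$ for every $j$ and $\|c\|^2\le C\sum_j\|P_j\xi_j\|^2$. The constant $C$ depends only on $d$ and $\psi$.*

*Proof.* Identify functions with their vectors of sample values, and set
$$
\mathcal L(\varphi)=\varphi_0\langle\xi_1,\mathbf 1\rangle+\sum_j\langle\xi_j,\varphi_j\rangle .
$$
Replacing each $\xi_j$ by $P_j\xi_j$ does not change $\mathcal L$. By (S5) and (S9),
$$
\mathcal L(\varphi)^2\le CnQ(\varphi)\sum_j\|P_j\xi_j\|^2\le C\|\mathbf 1_O\varphi\|^2\sum_j\|P_j\xi_j\|^2 .
$$
So there is a vector $c$ in the space $\{\mathbf 1_O\varphi\}$ with $\langle c,\varphi\rangle=\mathcal L(\varphi)$ for all $\varphi$, and it has the stated norm bound. It also satisfies (S10). Indeed, $\langle c,x\rangle=\mathcal L(\varphi)$, where $\mathbf 1_O\varphi$ is the projection of $x$ onto that space, and then $nQ(\varphi)\le C\|x\|^2$.

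Outside $F_j$, the indicator of a $j$-cell has the form $\varphi_0+\varphi_j$. Since the $\xi_j$ have a common sum, $\xi_j-c$ sums to zero on every $j$-cell. It also vanishes on $F_j$. Its sum over the $m$ lowest observations is therefore a sum over part of one cell. By (S10) with large $p$ and a union bound, all these sums are at most $Cn^{\gamma/4}\{n^{-\gamma}\ell^2\omega(m)\}^{1/2}$ in absolute value, with probability tending to one.

This handles threshold splits. Any other categorical split has $\omega(|A|)\asymp n$, and its sum is a signed combination of boundedly many partial sums. ∎

We apply the lemma to sums of boundedly many vectors of the form $\zeta=\sum_B\zeta_B$. Here the $\zeta_B$ are independent and centered, are supported on disjoint fixed sets $J_B$, and have norms with uniformly bounded moments. Such vectors satisfy (S10) by the Marcinkiewicz–Zygmund inequality. By independence and Cauchy–Schwarz,
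$$
\mathbb E\|P_j\zeta\|^2\le\sum_B\mathbb E\|\zeta_B\|^2\,\max_{j\text{-cells }A}\frac{|J_B\cap A|}{|A|}. \tag{S11}
$$
By (S6), the maximum is $o(1)$ if $J_B$ lies in a regular $k$-block with $k\ne j$, or in $O_j^c$. Similarly, for $J\subset O_j^c$,
$$
\mathbb E\|P_j\mathbf 1_J\varepsilon\|^2\le C\sum_{j\text{-cells }A}\frac{|J\cap A|}{|A|}\le C\frac{n^\gamma L}{\ell^2}\bigl(u_0+Ln^{-2\gamma}\bigr)=o(G). \tag{S12}
$$

### S1.6. Proof of Theorem 2.1

We prove the conclusion for any mean-zero initial residual satisfying
$$
\|r_0-\varepsilon\|^2=o_p(G). \tag{S13}
$$
Under the null model, $r_0=\varepsilon-\bar\varepsilon\mathbf 1$ qualifies.

It is enough to show that, for fixed parameters and any $\eta>0$, (U) and (L) hold with $\eta$ in place of $o(1)$, with probability at least $1-\eta$ for large $n$. Every subsequence then has a further subsequence along which $\nu$ converges and (U) and (L) hold almost surely. Lemma S1 finishes the proof.

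*Construction for (U).* For each $j$-block $B$ meeting $O_j$, let $W$ be the walk of $B\cap O_j$, and put $\rho=\beta_j/\sqrt\Lambda$. Define
$$
h_B=\begin{cases}h_\rho[W]-\mathbb Eh_\rho[W],&B\text{ regular},\\[2pt]\mathbb E\bigl[h_{\rho/2}[W-W']\mid W\bigr],&B\text{ irregular},\end{cases}
$$
where $W'$ is an independent copy of $W$. In the irregular case, $h_B$ is centered by oddness. Its integral is feasible for $W$ with half-width $\rho/2$, because $\mathbb EW'=0$. For each $j$, the $h_B$ are thus independent and centered, and their norms have bounded moments.

Let $h^{(j)}=\sum_Bh_B$ and $z_j=\mathbf 1_{O_j}\varepsilon-h^{(j)}$. Then $z_j$ sums to zero on every $j$-block. The block sizes and (S8) give
$$
|z_j|_j\le(\beta_j+o(1))\ell .
$$
Set
$$
z_0=\mathbf 1_{D^c}\varepsilon-\sum_kh^{(k)},\qquad\xi_j=z_0-z_j=\mathbf 1_{D^c\setminus O_j}\varepsilon-\sum_{k\ne j}h^{(k)} .
$$
Each $\xi_j$ vanishes on $F_j$ and has the same sum as $z_0$. Take $c$ from Lemma S4 and put $z=z_0-c$. Since $z=z_j+(\xi_j-c)$, we have $|z|_j\le(\beta_j+o_p(1))\ell$ for all $j$.

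It remains to bound $\varepsilon-z=\mathbf 1_D\varepsilon+\sum_jh^{(j)}+c$. The first term has squared norm $o_p(G)$. By (S7), (S11) and (S12), both $c$ and the contribution of the irregular blocks have expected squared norm at most $(C\gamma+o(1))G$. Here $C$ may depend on $\Lambda$ and the $\beta_j$, but not on $\gamma$.

Let $\tilde h^{(j)}$ be the contribution of the regular $j$-blocks. For $k\ne j$, (S8) gives
$$
|\langle\tilde h^{(j)},\tilde h^{(k)}\rangle|\le\|\mathbf 1_{E_k}\tilde h^{(j)}\|\,\|\tilde h^{(k)}\|=o_p(G).
$$
By (S7), (S8) and Chebyshev's inequality,
$$
\frac{\|\tilde h^{(j)}\|^2}G\overset p\longrightarrow\frac{(\kappa_j-\alpha/2-4\gamma)_+}{e_*w}\sum_{i=0}^1\frac{\sigma_{ji}^2}\Lambda\,e\Bigl(\frac{\beta_j}{\sigma_{ji}\sqrt\Lambda}\Bigr).
$$
By Lemma S2(b), the right side tends to $p_j\beta_j^{-2}$ as $\Lambda\to\infty$ and $\gamma\to0$. Choose $\Lambda$ large and then $\gamma$ small. Markov's inequality and (S13) give (U).

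*Construction for (L).* Fix a small $\delta>0$, and put $\rho=(\beta+\delta)/\sqrt\Lambda$ and $\rho'=(\beta+2\delta)/\sqrt\Lambda$. On each regular $j$-block $B$, use the walk of the whole block to define
$$
v_B=(h_\rho-h_{\rho'})/\delta .
$$
Let $v_j=\sum_Bv_B$, $\bar v_j=v_j-\mathbb Ev_j$ and $v^\circ=\sum_jv_j$. Then $\|v^\circ\|^2=O_p(G)$. Each $v_B$ sums to zero and, by Lemma S2(c), has partial sums at most $\sqrt{|B|/\Lambda}$ in absolute value. Together with (S8), this gives $|\bar v_j|_j\le(1+o(1))\ell$.

Let $r$ have mean zero and $|r|_*\le\beta\ell$. On a regular block, let $R$ interpolate the partial sums of $r$, counted from the start of the whole ordering and divided by $\sqrt{|B|}$. Then $|R|\le\rho$ for large $n$. Lemma S2(c) gives
$$
\langle\varepsilon-r,v_B\rangle\ge\frac{\mathcal E_\rho-\mathcal E_{\rho'}}{2\delta}-\frac4\delta\Bigl(\rho\Theta+\frac{\Theta^3}\rho\Bigr).
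$$
The right side does not depend on $r$, and its last term has mean $O(\sqrt\Lambda/\delta)$. Sum over blocks, using (S7), (S8), Chebyshev's inequality and Lemma S2(b). If $\Lambda$ is large and $\gamma$ is small, then with probability tending to one, for all such $r$,
$$
\langle\varepsilon-r,v^\circ\rangle\ge\Bigl\{\frac{(\beta+\delta)^{-2}-(\beta+2\delta)^{-2}}{2\delta}-\frac\eta4\Bigr\}G\ge\Bigl(\beta^{-3}-\frac\eta2\Bigr)G,
$$
provided $\delta$ was chosen small enough.

Now set $v_0=\sum_k\mathbf 1_{O_k}\bar v_k$ and
$$
\xi_j=v_0-\bar v_j=-\mathbf 1_{O_j^c}\bar v_j+\sum_{k\ne j}\mathbf 1_{O_k}\bar v_k .
$$
Again $\xi_j$ vanishes on $F_j$, and the $\xi_j$ have a common sum. By (S11), $\mathbb E\|P_j\xi_j\|^2=o(G)$. Take $c$ from Lemma S4 and put $v=v_0-c$. Then $|v|_*\le(1+o_p(1))\ell$, and (S8) gives $\|v-v^\circ\|^2=o_p(G)$. Finally,
$$
\langle r_0-r,v\rangle=\langle\varepsilon-r,v^\circ\rangle+\langle r_0-\varepsilon,v^\circ\rangle+\langle r_0-r,v-v^\circ\rangle .
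$$
The middle term is $o_p(G)$ by (S13), and Cauchy–Schwarz bounds the last. This proves (L). ∎

## S2. Proofs for the non-null model

*Proof of Theorem 2.2.* Let $S=n\theta_n^2$, and let $\mu_j$ be the centered vector of values of $\theta_nf_{j,n}(U_j)$. Then $\|\mu_j\|^2=SV_j+o_p(S)$. Passing to a subsequence, assume that $S/G$ converges in $[0,\infty]$. If the limit is $0$, then (S13) holds and we are done. So assume the limit is positive. We use three facts.

1. $|\varepsilon|_*=o_p(\sqrt S)$. This follows from (A3) and a union bound over $O(n)$ splits, since $S$ grows at least like a power of $n$.

2. For $j\ne k$, $\max\{\langle g,g'\rangle:g\in\mathcal D_j,\ g'\in\mathcal D_k\}=o_p(1)$. To see this, let the smaller sides of two splits have sizes $m$ and $m'$. By independence their overlap is hypergeometric. Uniformly, it is within $C(\sqrt{mm'L/n}+L)$ of $mm'/n$, which suffices when $mm'\ge L^3$. Otherwise the overlap is empty, because with probability tending to one no observation is among the $L^3$ most extreme in two orderings.

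3. For each $\eta>0$, with probability tending to one, $\mu_j$ is within $\eta\sqrt S$ of a combination of elements of $\mathcal D_j$ whose absolute coefficients sum to at most $C_\eta\sqrt S$. This follows by approximating $f_j$ with a step function and, for an ordinal predictor, moving the jumps to level boundaries.

Facts 2 and 3 give $|\mu_k|_j=o_p(\sqrt S)$ and $\langle\mu_j,\mu_k\rangle=o_p(S)$ for $j\ne k$.

Let $\Delta_{j,t}$ be $\mu_j$ minus the stumps fitted along predictor $j$ before round $t$. Put $\Delta_t=\sum_j\Delta_{j,t}$, so that $r_t=\varepsilon-\bar\varepsilon\mathbf 1+\Delta_t$, and put $A_t=\sum_{t'<t}\nu\lambda_{t'}$.

Fix $T$ and consider rounds with $\nu t\le T+1$. Apply (S1) with $z=\varepsilon-\bar\varepsilon\mathbf 1$, and use fact 1 and Cauchy–Schwarz. With probability tending to one,
$$
\sum_{t'<t}\nu\lambda_{t'}^2\le CS,\qquad A_t\le\sqrt{C\nu tS},
$$
where $C$ does not depend on $T$. By the three facts, $\lambda_t=\langle\Delta_{j_t,t},g_t\rangle+o_p(\sqrt S)$ uniformly over these rounds. Expanding $\|\Delta_{j,t+1}\|^2$ and summing, we get, uniformly,
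$$
\nu(2-\nu)\sum_{t'<t,\ j_{t'}=j}\lambda_{t'}^2=SV_j-\|\Delta_{j,t}\|^2+o_p(S). \tag{S14}
$$
The same facts give $\sum_j\|\Delta_{j,t}\|^2=\|\Delta_t\|^2+o_p(S)$.

We now follow the argument of Jones (1987). Since $\sum_{t\le T/\nu}\nu/(1+\nu t)\ge\log(1+T)$, some $t\le T/\nu$ satisfies $\lambda_t^2(1+\nu t)\le CS/\log(1+T)$. By facts 1 and 3,
$$
\|\Delta_t\|^2\le d\eta\sqrt S\,\|\Delta_t\|+\bigl(\lambda_t+o_p(\sqrt S)\bigr)\bigl(dC_\eta\sqrt S+A_t\bigr).
$$
At this round, $\|\Delta_t\|^2/S$ is as small as we like if $\eta$ is small and then $T$ is large. Letting $T$ grow slowly with $n$, we obtain a round $t_0=o(M)$ with $\|\Delta_{t_0}\|^2=o_p(S)$. By (S14), predictor $j$ has gained $SV_j+o_p(S)$ by then.

If $S=O(G)$, then $r_{t_0}$ satisfies (S13). Section S1.6, applied to the remaining $M-t_0$ rounds, gives both claims.

If $S/G\to\infty$, let $Q=\sum_{t_0\le t<M}\nu\lambda_t^2$. Apply (S1) from round $t_0$, with the vector $z$ constructed for (U) at $\beta_j=1$. This gives $Q\le o_p(S)+3\ell\sqrt{\nu MQ}$. Since $\ell^2\nu M=3G/4=o(S)$, we get $Q=o_p(S)$, and the claim follows. ∎

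## S3. Proofs for Section 3

*Proof of Corollaries 3.1 and 3.2.* Jittering leaves $U$, $\varepsilon$ and the signal unchanged and makes every predictor continuous. Thus $p_j$ is positive and proportional to $\sigma_{j0}^4+\sigma_{j1}^4$. Theorem 2.1 gives Corollary 3.1. Dividing the limits for importance by those for the split counts in Theorems 2.1 and 2.2 gives Corollary 3.2. ∎

*Proof of Corollary 3.3.* Boosting depends on the predictors only through their orderings. Let $J_j$ indicate that entry $j$ was replaced. The new ordering is that of a uniform variable $U_j'$. It equals $\pi_0/2+(1-\pi_0)U_j$ if $J_j=0$, and is an independent uniform draw from $(0,\pi_0/2)\cup(1-\pi_0/2,1)$ if $J_j=1$.

The pair densities of $U'$ obey the same bound as those of $U$. The $U'_j$ are independent given $U$, so
$$
\operatorname{Var}\sum_j\varphi_j(U_j')=\operatorname{Var}\sum_j\mathbb E[\varphi_j(U'_j)\mid U_j]+\sum_j\mathbb E\operatorname{Var}\{\varphi_j(U_j')\mid U_j\}\ge\psi\sum_j\operatorname{Var}\varphi_j(U_j').
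$$
Hence (A1) and (A2) hold for $U'$.

Under the null model the noise is unchanged. Its conditional moments given $U'$ are bounded, and its variance in either tail of $U'_j$ is $\operatorname{Var}\varepsilon$. So Theorem 2.1 applies with $w_j=\sigma^4(2-\alpha)$ for every $j$.

Under (2), independence gives $\mathbb E[Y\mid U']=\theta_n\sum_j(1-J_j)f_{j,n}(U_j)$. This is again of the form (2), with $V_j$ replaced by $(1-\pi_0)V_j$. The new noise differs from $\varepsilon$ by $O(\theta_n)$, so (A3) holds with all end variances equal to $\sigma^2$. Theorem 2.2 completes the proof. ∎
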